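\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Two Sample Quantile Regression\\ with a Discrete Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quantile regression when the outcome and a bounded, continuously distributed, exogenous covariate are recorded in different samples that share only an excluded instrument. Conditional quantiles are polynomials in the covariate, with $d$ unknown coefficient functions. We show that $d$ instrument values satisfying a Chebyshev condition identify the whole coefficient process, so a binary instrument suffices for the linear model. This holds within each of two infinite-dimensional classes. In the first, the coefficients do not oscillate, in the sense of o-minimality. In the second, they have $s\geq4d+4$ bounded derivatives, and the conditional quantile has positive derivatives in both the rank and the covariate. Over the second class, the minimax uniform rate for the coefficients is $(\log n/n)^{s/(2s+4\lceil d/2\rceil-3)}$. No instrument with uniformly smooth and positive first-stage densities does better, even a complete one. Over the same class, counterfactual outcome distributions under smooth policies are estimable at the root-$n$ rate, which yields asymptotically normal estimators of unconditional quantile effects.
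\end{abstract}

\section{Introduction}

Economists often need the relationship between two variables that no survey records together. For a conditional mean, the standard remedy is two-sample instrumental variables (TSIV). It needs only as many instrument values as there are coefficients, so one binary instrument identifies a regression line. This paper asks whether the same data identify the regression quantiles, and how precisely.

Take a researcher who wants the return to actual work experience at different points of the earnings distribution. Earnings appear in a census, and work histories appear in a separate survey. Both files report a discrete characteristic that shifts experience but is excluded from the earnings equation. It is tempting to run a quantile regression on predicted experience, as has been done with predicted parental earnings in research on mobility (Grawe, 2004). That regression describes quantiles given the instrument, and Example \ref{ex.plug} shows that it can be far from the target.

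Inoue, Li, and Xu (2021), henceforth ILX, analyze the \textit{unconditional quantile effect} (UQE) under this data structure. They work at a single threshold of the outcome. Their nonparametric identification condition is of the completeness type, which fails when the covariate is continuous and the instrument takes finitely many values, and their estimator uses a parametric conditional probability. They close by suggesting that conditional quantile regression may be feasible under stronger restrictions, and by asking how conditional and unconditional effects compare with two samples. We take up both questions.

Our first contribution is to show that the order condition of TSIV carries over to quantile regression, with no completeness condition. Let the conditional quantiles be polynomials with $d$ coefficient functions in a bounded covariate, and let $d$ first-stage densities form an extended Chebyshev system. Theorem \ref{thm.tame} identifies the coefficients among non-oscillating functions, allowing unbounded outcomes and slopes that change sign. Theorem \ref{thm.smooth} does so among sufficiently smooth functions, for bounded outcomes and increasing quantile curves. Theorem \ref{thm.multi} treats a linear model with several nonnegative missing covariates, positive slopes and an outcome bounded below, under a local rank condition. In these models a single threshold gives finitely many equations for an unknown function. Identification comes from the restrictions that link different thresholds.

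Our second contribution is to find the statistical cost of not linking the samples, over the smooth class. With linked data, regression quantiles and counterfactual distributions are both estimable at the root-$n$ rate (Koenker and Bassett, 1978; Chernozhukov, Fern\'andez-Val, and Melly, 2013). With two samples they behave differently. If the coefficients have $s$ derivatives, their minimax uniform rate is $(\log n/n)^{s/(2s+1)}$ in the linear model and $(\log n/n)^{s/(2s+5)}$ in the quadratic and cubic models. A richer instrument with a smooth, positive first stage cannot improve these rates. Counterfactual distributions under smooth policies keep the root-$n$ rate, whatever the degree of the polynomial. As a result, our UQE estimators have the limit distribution that ILX obtain under a parametric specification.

The TSIV literature begins with Klevmarken (1982), Angrist and Krueger (1992), and Arellano and Meghir (1992). See also Ridder and Moffitt (2007), Inoue and Solon (2010), and Kasenally, Guan, and Windmeijer (2026). Cross and Manski (2002), Fan, Sherman, and Shum (2014), and D'Haultf{\oe}uille, Gaillac, and Maurel (2025) derive bounds under weaker assumptions. In statistics, Carpentier and Schl\"uter (2016), Rigollet and Weed (2019), and Balabdaoui, Doss, and Durot (2021) recover a monotone regression from unlinked data when an additive error has a known or separately estimable distribution. Here the error distribution is unknown and its shape changes with the covariate. To our knowledge, neither identification of the quantile regression process from a finite instrument nor its minimax rate has been established for unlinked samples.

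Our policy parameters come from Firpo, Fortin, and Lemieux (2009) and Rothe (2012). Torgovitsky (2015) and D'Haultf{\oe}uille and F\'evrier (2015) show that discrete instruments can identify triangular models, and Hausman, Liu, Luo, and Palmer (2021) recover a quantile regression process from a mismeasured outcome. Those three papers use joint observations of the outcome and the covariate.

Section \ref{setup} states the model. Section \ref{ident} gives the identification results, and Section \ref{est} gives the estimators and their rates. Section \ref{concl} concludes. All proofs are in the Appendix.

\section{Setup}\label{setup}

The \textit{study} sample contains the outcome $Y$ and the instrument $Z$. The \textit{auxiliary} sample contains the covariate $X$ and the instrument.

\begin{assumption}[Data Structure]\label{a.data}\
\begin{enumerate}[label=(\alph*)]
\item The two samples are independent and each is i.i.d. Their sizes are $n_Y$ and $n_X$, and with $n:=n_Y+n_X$, the ratio $n_Y/n$ has a limit in $(0,1)$.
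\item $Z\in\{1,\dots,K\}$, and each value has positive probability in both populations.
\item The distribution of $X$ given $Z$ is the same in both populations.
\end{enumerate}
\end{assumption}

\begin{assumption}[Quantile Regression]\label{a.qr}
In the study population, $X\in[0,1]$ and
\[
Y=Q(U,X),\qquad Q(u,x)=\sum_{j=0}^{d-1}\beta_j(u)x^j,\qquad d\geq2,
\]
where $U$ is uniform on $(0,1)$ and independent of $(X,Z)$. The function $\beta=(\beta_0,\dots,\beta_{d-1})$ is continuous on $(0,1)$, and $Q(\cdot,x)$ is strictly increasing for every $x\in[0,1]$.
\end{assumption}

\begin{assumption}[Relevance]\label{a.rel}
Given $Z=z$, $X$ has a strictly positive density $p_z\in C^{2d+1}[0,1]$. Moreover, $K\geq d$, and every nontrivial linear combination of $p_1,\dots,p_d$ has at most $d-1$ zeros in $[0,1]$, counted with multiplicity.
\end{assumption}

Assumption \ref{a.data}(c) is the cross-population restriction of ILX. Assumption \ref{a.qr} combines their exclusion restriction with a quantile regression model that holds at all ranks. Covariates observed in both samples are suppressed. The identification results can be applied conditionally on them, with coefficients that depend on them freely.

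Assumption \ref{a.rel} says that $p_1,\dots,p_d$ form an extended Chebyshev system (Karlin and Studden, 1966). It concerns only the observable first stage. For $d=2$, it asks that the likelihood ratio $p_2/p_1$ have a nonvanishing derivative. For any $d$, it holds if $p_z(x)\propto p(x)e^{c_zx}$ with $p$ smooth and positive and the $c_z$ distinct. A homoskedastic normal first stage with distinct means, truncated to $[0,1]$, has this form.

\begin{example}[Fitted Values]\label{ex.plug}
Let $K=d=2$ and $Y=U+X$, so the slope is one at every rank. The population $\tau$-quantile regression of $Y$ on $\E[X|Z]$ has slope
\[
\frac{F^{-1}_{Y|Z=2}(\tau)-F^{-1}_{Y|Z=1}(\tau)}{\E[X|Z=2]-\E[X|Z=1]}.
\]
Both conditional distributions of $Y$ have support $[0,2]$. This slope therefore tends to zero as $\tau$ approaches $0$ or $1$.
\end{example}

\section{Identification}\label{ident}

We define the parameters first. We then treat two classes of coefficient functions, and finally several missing covariates.

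\subsection{Parameters of Interest}

The conditional effects are described by $\beta$. Let $\Lambda^\beta(y,x):=\int_0^11\{Q(u,x)\leq y\}\,du$ be the conditional distribution function. For a function $w$ on $[0,1]$, put
\[
F^\beta_w(y):=\int_0^1\Lambda^\beta(y,x)w(x)\,dx .
\]
The two samples reveal $p_z$ and $F_{Y|Z=z}=F^\beta_{p_z}$. We call $\beta$ and $\wt\beta$ \textit{equivalent} if $F^\beta_{p_z}=F^{\wt\beta}_{p_z}$ for $z=1,\dots,d$.

A policy gives $X$ a distribution $G$ on $[0,1]$, with density $g$, and holds $\Lambda^\beta$ fixed. The counterfactual outcome distribution is then $F_g^\beta$. Let $F_X$, $f_X$ and $f_Y$ be the marginal distribution and densities in the study population, and let $q_\tau$ be the $\tau$-quantile of $Y$. ILX differentiate the counterfactual quantile at $t=0$ along two paths. The first mixes distributions, $(1-t)F_X+tG$, and the second mixes quantile functions, $(1-t)F_X^{-1}+tG^{-1}$. In our notation, the effects in their Theorem 2 are $UQE_j=-\theta_j/f_Y(q_\tau)$, $j=p,q$, where
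\begin{equation}\label{eq.theta}
\theta_p=F^\beta_g(q_\tau)-\tau,\qquad
\theta_q=\int_0^1\Lambda_x^\beta\big(q_\tau,F_X^{-1}(t)\big)\{G^{-1}(t)-F_X^{-1}(t)\}\,dt .
\end{equation}
Identification of $\beta$ delivers these effects whenever they exist, together with the joint distribution of $(Y,X,Z)$.

\subsection{Identification with Non-Oscillating Coefficients}

\begin{definition}[Tame Coefficients]
Fix an o-minimal expansion of the real field. We call $\beta$ tame if it satisfies Assumption \ref{a.qr} and is definable in this structure.
\end{definition}

One admissible structure is the Pfaffian closure of the real field with restricted analytic functions (Speissegger, 1999). It contains splines with any finite number of knots, powers, logarithms, exponentials, and the normal, Student and gamma quantile functions. It is closed under algebraic operations, composition and inversion. We use two facts (van den Dries, 1998, Chapters 1 and 3). A definable subset of $\R$ is a finite union of points and intervals. A definable function of one variable is constant or strictly monotone on each piece of some finite partition of its domain into points and intervals.

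\begin{theorem}\label{thm.tame}
Under Assumptions \ref{a.data}--\ref{a.rel}, two tame coefficient functions that are equivalent are equal.
\end{theorem}

The proof counts crossings. If two models are equivalent, then at every threshold $y$ the difference of their conditional distribution functions either vanishes or changes sign at least $d$ times in $x$. Two distinct quantile curves of the same rank cross at most $d-1$ times. A typical threshold mixes many ranks, so these facts do not conflict. They do conflict at a threshold just above the lowest quantile curve at which the two models separate.

\subsection{Identification and Stability with Smooth Coefficients}

Estimation calls for a compact class and a quantitative form of uniqueness.

\begin{definition}[Smooth Coefficients]
Fix an integer $s\geq4d+4$ and $M\geq2$. The class $\B$ consists of the functions $\beta:[0,1]\to\R^d$ such that
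\begin{enumerate}[label=(\roman*)]
\item each coordinate and its first $s-1$ derivatives are bounded by $M$, and the last of these is $M$-Lipschitz;
\item $Q_u\geq1/M$ and $Q_x\geq1/M$ on $[0,1]^2$.
\end{enumerate}
\end{definition}

In this class the outcome is bounded, its conditional density is bounded away from zero on its support, and the quantile curves increase in $x$. Decreasing curves are covered by using $1-X$. The class is convex, and compact in $C^{s-1}$. We have not tried to minimize the required $s$.

Let $\omega(t):=\sqrt{t\log(\mathrm e/t)}$ for $0<t\leq1$, and $\omega(t):=1$ for $t>1$. Define
\begin{equation}\label{eq.norm}
\norm{f}:=\sup_y|f(y)|+\sup_{y<y'}\frac{|f(y')-f(y)|}{\omega(y'-y)},\qquad
\D(\beta,\wt\beta):=\sum_{z=1}^d\norm{F^\beta_{p_z}-F^{\wt\beta}_{p_z}} .
\end{equation}
The observable distributions can be estimated at the root-$n$ rate in this norm. Set
\[
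k:=\lceil d/2\rceil,\qquad \nu:=2k-1 .
\]

\begin{theorem}\label{thm.smooth}
Under Assumptions \ref{a.data}--\ref{a.rel}, two equivalent elements of $\B$ are equal. Moreover, there is a constant $C$, depending only on $d$, $s$, $M$ and $p_1,\dots,p_d$, such that for all $\beta,\wt\beta\in\B$:
\begin{enumerate}[label=(\alph*)]
\item $\norm{\wt\beta-\beta}_\infty\leq C\{\delta^{-\nu}\omega(\delta)\D(\beta,\wt\beta)+\delta^s\}$ for every $\delta\in(0,1]$;
\item $\norm{F_w^{\wt\beta}-F_w^\beta}\leq C\norm{w}_{C^{2d}}\,\D(\beta,\wt\beta)$ for every $w\in C^{2d}[0,1]$.
\end{enumerate}
\end{theorem}

Part (a) says that recovering $\beta$ is no harder than differentiating the observed distribution functions $\nu$ times. Part (b) says that no derivative is lost for a counterfactual distribution. This would be immediate if $w$ were a linear combination of the first-stage densities. The theorem extends it to every smooth $w$.

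\subsection{Identification with Several Missing Covariates}

In the linear model, a rank condition at one corner of the support is enough, and the coefficients need be neither tame nor differentiable. The conditions of the next theorem replace Assumptions \ref{a.qr} and \ref{a.rel}.

\begin{theorem}\label{thm.multi}
Suppose that Assumption \ref{a.data} holds, that $X\in[0,\infty)^r$, and that $Y=a(U)+b(U)'X$ with $U$ uniform and independent of $(X,Z)$. Suppose that for $r+1$ values of $z$, the distribution of $X$ given $Z=z$ has a $C^{r+3}$ density $p_z$ on some cube $[0,\epsilon]^r$, and that the vectors $(p_z(0),\nabla p_z(0)')$ are linearly independent. Then $(a,b)$ is identified among continuous pairs for which $a$ is strictly increasing and bounded below, and each $b_j$ takes values in a compact subset of $(0,\infty)$.
\end{theorem}

\section{Estimation and Inference}\label{est}

We return to a scalar covariate and take $\beta\in\B$, with $s$ and $M$ known.

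\subsection{Estimation Procedure}

We estimate $\beta$ by minimum distance and obtain the other parameters by substitution.

\begin{algorithm}[Two Sample Quantile Regression]\
\begin{enumerate}
\item In each cell $Z=z$, compute the empirical distribution functions of $Y$ and of $X$. Interpolate them linearly between the multiples of $\epsilon_n:=1/\lceil n/\log n\rceil$. Call the results $\wh F_z$ and $\wh P_z$, and let $\wh p_z:=\wh P_z'$.
\item Let $\wh\beta$ minimize $\sum_{z=1}^d\norm{\wh F_z-F^{\wt\beta}_{\wh p_z}}$ over $\wt\beta\in\B$. Estimate $F^\beta_g$ by $F_g^{\wh\beta}$.
\item From the study sample, compute the sample quantile $\wh q_\tau$ and a kernel density estimator $\wh f_Y$ with kernel $K_y$ and bandwidth $b_n$. Let $\wh F_X$ be the average of $\wh P_1,\dots,\wh P_K$, weighted by the cell frequencies in the study sample.
\item Substitute $(\wh\beta,\wh q_\tau,\wh F_X)$ into \eqref{eq.theta}, and set $\wh{UQE}_j:=-\wh\theta_j/\wh f_Y(\wh q_\tau)$.
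\end{enumerate}
\end{algorithm}

The minimum in Step 2 is attained because the criterion is lower semicontinuous and $\B$ is compact. The problem need not be convex, and we make no claim about its computational cost.

\subsection{Large Sample Results}

Let $r_n:=(\log n/n)^{s/(2s+2\nu-1)}$, and note that $2\nu-1=4\lceil d/2\rceil-3$.

\begin{theorem}\label{thm.upper}
Under Assumptions \ref{a.data}--\ref{a.rel}, uniformly over $\beta\in\B$,
\[
\norm{\wh\beta-\beta}_\infty=O_p(r_n),\qquad
\sup_{\norm{w}_{C^{2d}}\leq1}\ \sup_y\big|F_w^{\wh\beta}(y)-F_w^\beta(y)\big|=O_p(n^{-1/2}).
\]
\end{theorem}

One estimator attains both rates, with no bias correction. The next result shows that the first rate is optimal, and that it is not caused by the small support of the instrument.

\begin{theorem}\label{thm.lower}
Suppose that Assumptions \ref{a.data}(a), \ref{a.data}(c) and \ref{a.qr} hold. Let $Z$ have any distribution, and let the first-stage densities be known, with $\inf_{z,x}p_z(x)>0$ and $\sup_z\norm{p_z}_{C^d}<\infty$. Then for each $\tau\in(0,1)$ there is $c>0$ such that
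\begin{align*}
&\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\beta\in\B}\ \PP_\beta\big(\norm{\check\beta-\beta}_\infty\geq cr_n\big)>0,\\
&\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\beta\in\B}\ \PP_\beta\big(|\check\beta_{d-1}(\tau)-\beta_{d-1}(\tau)|\geq cn^{-s/(2s+2\nu-1)}\big)>0,
\end{align*}
where the infima are over all estimators.
\end{theorem}

\begin{remark}
Theorem \ref{thm.lower} covers $p_z(x)\propto e^{zx}$ with $z$ ranging over a bounded interval, which is a complete family. In the linear model, a binary instrument thus attains a rate that this complete instrument cannot improve. With either instrument, the median regression slope has no estimator that is root-$n$ consistent uniformly over $\B$.
\end{remark}

Inference on the UQE needs the following additional conditions.

\begin{assumption}\label{a.uqe}
(a) $G$ has a strictly positive density $g\in C^{2d}[0,1]$. (b) $\tau\in(0,1)$, and $f_Y$ is twice continuously differentiable near $q_\tau$. (c) $K_y$ is a symmetric, compactly supported $C^2$ density, $nb_n^3\to\infty$, and $nb_n^5\to0$.
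\end{assumption}

\begin{theorem}\label{thm.uqe}
Suppose that Assumptions \ref{a.data}--\ref{a.uqe} hold and that $\beta\in\B$. For $j=p,q$, we have $\wh\theta_j-\theta_j=O_p(n^{-1/2})$ and
\[
\sqrt{n_Yb_n}\,\big(\wh{UQE}_j-UQE_j\big)\stackrel{d}{\to}N\Big(0,\ \frac{\theta_j^2}{f_Y^3(q_\tau)}\int K_y^2\Big).
\]
The variance is consistently estimated by substituting $\wh\theta_j$ and $\wh f_Y(\wh q_\tau)$.
\end{theorem}

This is the undersmoothed limit in Theorem 5 of ILX. It is also the limit that would result if $\theta_j$ were known. When $\theta_j\neq0$, it gives asymptotically valid Wald intervals.

\section{Concluding Remarks}\label{concl}

Under a Chebyshev condition on the first stage, the order condition of TSIV suffices to identify a polynomial quantile regression process with tame coefficients, or with coefficients in the smooth class $\B$. Over $\B$, the absence of a link slows the estimation of conditional effects by an exactly determined amount. It leaves the rate for smooth counterfactual distributions unchanged.

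Three questions remain open. Our rates use bounded outcomes and monotone quantile curves, although Theorem \ref{thm.tame} needs neither. We have not derived limit distributions for $\wh\beta$ or $F_g^{\wh\beta}$. Finally, we do not know whether tameness can be removed from Theorem \ref{thm.tame}.

\appendix
\part*{\LARGE Appendix}
\section{Proofs of the Results in Section \ref{ident}}

Let $\Pp$ be the span of $p_1,\dots,p_d$, which has dimension $d$. For a vector function $h$, write $H(u,x):=\sum_{j<d}h_j(u)x^j$. When two models are compared, $h:=\wt\beta-\beta$, so that $H=\wt Q-Q$, and their conditional distribution functions are $\Lambda$ and $\wt\Lambda$. The first lemma is classical (Karlin and Studden, 1966).

\begin{lemma}\label{l.sign}
Let $D$ be continuous on $[0,1]$ and orthogonal to $\Pp$. Then either $D\equiv0$, or $D$ takes strictly alternating signs at some $d+1$ ordered points.
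\end{lemma}

\begin{proof}
If there are no such points, then some $l\leq d-1$ points of $(0,1)$ divide $[0,1]$ into intervals on which $D$ is alternately nonnegative and nonpositive. Choose a nonzero $w\in\Pp$ that vanishes at these points and has a zero of order at least $d-1-l$ at $0$. This imposes $d-1$ linear conditions. By Assumption \ref{a.rel}, the $l$ interior zeros are simple and there are no other interior zeros. So $wD$ has one sign, and $\int wD=0$ forces $D\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.tame}]
By Assumption \ref{a.qr}, $\Lambda(y,\cdot)$ is continuous, and for $u\in(0,1)$ the difference $\Lambda(y,x)-u$ has the sign of $y-Q(u,x)$. The same holds for $\wt\Lambda$.

Suppose that $h\not\equiv0$, and let $u_0:=\inf\{u:h(u)\neq0\}$. By tameness there is $u_1\in(u_0,1)$ such that the following hold on $(u_0,u_1]$. First, $h(u)\neq0$. Second, $H(u,\cdot)$ has a constant number $l\leq d-1$ of zeros $x_1(u)<\dots<x_l(u)$ in $[0,1]$. Third, each definable function $y_i(u):=Q(u,x_i(u))$ is either strictly increasing or nonincreasing.

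The function $\mu(u):=\min_x\min\{Q(u,x),\wt Q(u,x)\}$ is strictly increasing. Fix $u_*\in(u_0,u_1)$ and $y:=\mu(u_*)$, and drop $y$ from the notation. Then $\Lambda,\wt\Lambda\leq u_*$ on $[0,1]$. Exchanging the models if necessary, we have $\Lambda(x_*)=u_*$ at some $x_*$. For $v\in(u_0,u_*)$, define the continuous functions
\[
E_v(x):=H(\Lambda(x)\vee v,x),\qquad D_v(x):=(\Lambda(x)\vee v)-(\wt\Lambda(x)\vee v).
\]

We claim that $E_v$ has at most $d-1$ zeros. A zero has the form $x=x_i(u)$ with $u=\Lambda(x)\vee v$. So either $u=v$ and $y_i(v)\geq y$, or $u>v$ and $y_i(u)=y$. If $y_i$ is strictly increasing, at most one $u$ qualifies. If $y_i$ is nonincreasing, then $y_i(u)\geq y_i(u_1)\geq\mu(u_1)>y$, and only $u=v$ qualifies. This proves the claim.

Next, $E_v$ has the sign of $D_v$ wherever $D_v\neq0$. To see this, put $u=\Lambda(x)\vee v$. If $D_v(x)>0$, then $u=\Lambda(x)>\wt\Lambda(x)$, so $Q(u,x)=y<\wt Q(u,x)$. If $D_v(x)<0$, then $\wt\Lambda(x)>u\geq\Lambda(x)$, so $\wt Q(u,x)<y\leq Q(u,x)$. It follows that $D_v$ cannot alternate strictly at $d+1$ points.

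The models agree below rank $u_0$, so $\Lambda\wedge u_0=\wt\Lambda\wedge u_0$. Hence $D_v\to\Lambda-\wt\Lambda$ pointwise as $v\downarrow u_0$, and the limit cannot alternate strictly at $d+1$ points either. By equivalence and Lemma \ref{l.sign}, $\Lambda\equiv\wt\Lambda$. But then $E_v$ vanishes on the neighborhood of $x_*$ where $\Lambda>v$, which contradicts the claim.
\end{proof}

\subsection*{The linearized problem}

We prepare for Theorem \ref{thm.smooth} with three lemmas. Constants are uniform over $\B$.

Extend $Q$ to all $u\in\R$ as follows. Continue $\beta$ by its Taylor polynomials of degree $s-1$ to a fixed small neighborhood of $[0,1]$, on which $Q_u,Q_x\geq1/(2M)$. Then use $Q(\chi(u),x)+u-\chi(u)$, where $\chi$ is a fixed smooth map into that neighborhood with bounded derivatives, $0\leq\chi'\leq1$, and $\chi(u)=u$ near $[0,1]$. The extension has bounded derivatives of orders $1,\dots,s$, and $Q_u,Q_x\geq1/(2M)$. In particular, for some fixed $\eta>0$,
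\begin{equation}\label{eq.delay}
Q(v,0)\leq Q(v-\eta,1)\quad\text{for all }v.
\end{equation}
Let $L(\cdot,x)$ be the inverse of $Q(\cdot,x)$, so that $\Lambda=(L\vee0)\wedge1$. Let $S_x$ be the push-forward under $Q(\cdot,x)$, defined by $\langle S_xf,\psi\rangle=\langle f,\psi(Q(\cdot,x))\rangle$. For a function $f$, this is $S_xf=(f/Q_u)\circ L$.

We work with Schwartz distributions that vanish to the left of a fixed point. On these, the derivative $\partial$ has the inverse $J$, which is integration from $-\infty$. For an integer $t$, let $\norm{f}_{t,v}$ be the norm \eqref{eq.norm} of $\partial^tf$ on $(-\infty,v)$, where $\partial^{-1}=J$. The cutoff $v$ always stays in a bounded set. We use three elementary facts.
\begin{enumerate}[label=(N\arabic*)]
\item If $f$ vanishes on $(-\infty,v_0)$ and $v>v_0$, then $\norm{f}_{t-1,v}\leq C(v-v_0)^{1/2}\norm{f}_{t,v}$. A sequence that is bounded in $\norm{\cdot}_{t,v}$ has a subsequence that converges in $\norm{\cdot}_{t-1,v}$, and the limit obeys the same bound.
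\item For $t\leq0$, $\norm{af}_{t,v}\leq C\norm{a}_{C^{|t|+1}}\norm{f}_{t,v}$.
\item For $-2d-1\leq t\leq0$, $C^{-1}\norm{f}_{t,v}\leq\norm{S_xf}_{t,Q(v,x)}\leq C\norm{f}_{t,v}$.
\end{enumerate}
Fact (N1) follows from $\omega(\delta)\geq\sqrt\delta$ on $(0,1]$ and the Arzel\`a--Ascoli theorem. Facts (N2) and (N3) are immediate for $t=0$, since $\omega$ is concave and nondecreasing. For $t<0$, they follow by induction from the identities $af=\partial(aJf)-a'Jf$ and $JS_xf=S_x(Q_uJf)$.

Let $h$ be a vector distribution supported in $[0,1]$ with $\norm{h}_{-2d-1,2}<\infty$. Let $m(u,x)$ be positive, bounded away from zero, and bounded in $C^{4d+2}$. Define
\[
T_wh:=\int_0^1S_x\{w(x)m(\cdot,x)H(\cdot,x)\}\,dx .
\]
For an endpoint $e\in\{0,1\}$, put $H_{e,j}:=\partial_x^jH(\cdot,e)$ and
\[
N_e(t,v):=\sum_{j<d}\norm{H_{e,j}}_{t-j,v},\qquad N(t):=N_0(t,2)+N_1(t,2).
\]
Measuring different components at different orders follows Douglis and Nirenberg (1955). Repeated integrals of $h$ are polynomials on $(1,\infty)$. Therefore $N_e(t,v)\leq CN(t)$ for $t\leq0$, even if $v>2$.

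\begin{lemma}\label{l.end}
For $w\in C^{2d}$ there is a decomposition $T_wh=B_0w-B_1w+Rw$ with the following properties, for all $-d-1\leq t\leq0$ and $0\leq i<d$.
\begin{enumerate}[label=(\roman*)]
\item $\norm{Rw}_{t+i+1,Q(v,0)}\leq C\norm{w}_{C^{2d}}N_0(t-1,v)$.
\item If $w$ has a zero of order at least $i$ at $e$, then $\norm{B_ew}_{t+i+1,Q(v,e)}\leq C\norm{w}_{C^{2d}}N_e(t,v)$.
\item Let $l\leq d$, and fix $w_0,\dots,w_{l-1}$ such that $w_i$ has a zero of order exactly $i$ at $e$. Then
\[
N_e(t,v)\leq C\Big\{\sum_{i<l}\norm{B_ew_i}_{t+i+1,Q(v,e)}+\sum_{l\leq j<d}\norm{H_{e,j}}_{t-j,v}+N_e(t-1,v)\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $b:=Q_x$. For a test function $\psi$, we have $\psi'(Q)=b^{-1}\partial_x[\psi(Q)]$. For a family $A=A(u,x)$, integration by parts in $x$ therefore gives
\[
\partial\int_0^1S_xA\,dx=S_0(A/b)|_{x=0}-S_1(A/b)|_{x=1}+\int_0^1S_x\partial_x(A/b)\,dx .
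\]
Apply this $2d$ times, starting from $wmH$. With $A_r:=(b^{-1}\partial_x)^r(wmH/b)$, we obtain the decomposition, where
\[
B_ew:=\sum_{r<2d}J^{r+1}S_eA_r(\cdot,e),\qquad Rw:=J^{2d}\int_0^1S_x\partial_xA_{2d-1}\,dx .
\]
We have $t+i+1-2d\leq t-d$ and $Q(v,0)\leq Q(v,x)$. By (N1)--(N3), the left side of (i) is thus at most $C\norm{w}_{C^{2d}}\norm{h}_{t-d,v}$. Since $h_j=H_{0,j}/j!$ and $t-d\leq t-1-j$, this proves (i).

If $w$ has a zero of order at least $i$ at $e$, Leibniz's rule gives
\[
A_r(\cdot,e)=\sum_{j\leq r-i}c_{r,j}H_{e,j},\qquad c_{i+j,j}=\binom{i+j}{i}w^{(i)}(e)\,m\,b^{-i-j-1}.
\]
Here $m$ and $b$ are evaluated at $x=e$, and $\norm{c_{r,j}}_{C^{2d+2}}\leq C\norm{w}_{C^{2d}}$. Terms with $r>i+j$ carry at least one extra integration. Hence
\begin{equation}\label{eq.principal}
\partial^{i+1}B_ew=w^{(i)}(e)\sum_{j<d}\binom{i+j}{i}J^jS_e\big(mb^{-i-j-1}H_{e,j}\big)+\text{error},
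\end{equation}
where the error has $\norm{\cdot}_{t,Q(v,e)}$ norm at most $C\norm{w}_{C^{2d}}N_e(t-1,v)$. This proves (ii).

For (iii), let $V_j:=J^jS_e(mb^{-j-1}H_{e,j})$ and $a:=b(L(\cdot,e),e)^{-i}$. By (N2) and (N3), $\norm{V_j}_{t,Q(v,e)}$ is comparable to $\norm{H_{e,j}}_{t-j,v}$, and likewise with $t-1$ in place of $t$. Apart from its constant, the $j$th term in \eqref{eq.principal} is
\[
J^j(a\,\partial^jV_j)=aV_j-\sum_{r=1}^j\binom jrJ^j\big(a^{(r)}\partial^{j-r}V_j\big).
\]
The last sum has norm at most $C\norm{V_j}_{t-1,Q(v,e)}$. Dividing \eqref{eq.principal} by $a\,w_i^{(i)}(e)$, we find that $\sum_{j<l}\binom{i+j}{i}V_j$ is bounded in norm by the right side of (iii), for each $i<l$. The Pascal matrix $\big[\binom{i+j}{i}\big]_{i,j<l}$ has determinant one, so the same bound holds for each $V_j$ with $j<l$.
\end{proof}

For $0\leq l\leq d$, Assumption \ref{a.rel} shows that the map sending $w\in\Pp$ to $(w^{(i)}(0))_{i<l}$ and $(w^{(i)}(1))_{i<d-l}$ is injective, and hence onto $\R^d$. We refer to this as Hermite interpolation. It also holds for polynomials of degree less than $d$.

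\begin{lemma}\label{l.unique}
Suppose that $N_0(-d,2)<\infty$ and $v^*\leq2$. If $T_wh=0$ on $(-\infty,Q(v^*,0))$ for all $w\in\Pp$, then $h=0$ on $(-\infty,v^*)$.
\end{lemma}

\begin{proof}
Suppose that $u_0:=\inf\operatorname{supp}h<v^*$, and take $u_0<v<\min\{v^*,u_0+\eta\}$. Each $B_1w$ is supported in $[Q(u_0,1),\infty)$, so by \eqref{eq.delay} it vanishes on $(-\infty,Q(v,0))$. On that half-line, $B_0w=-Rw$ for $w\in\Pp$. Choose $w_i\in\Pp$, $i<d$, with a zero of order exactly $i$ at $0$. Parts (i) and (iii) of Lemma \ref{l.end} with $l=d$, followed by (N1), give
\[
N_0(-d,v)\leq CN_0(-d-1,v)\leq C(v-u_0)^{1/2}N_0(-d,v).
\]
So $N_0(-d,v)=0$ for $v$ close to $u_0$, which contradicts the definition of $u_0$.
\end{proof}

\begin{lemma}\label{l.stable}
Let $m\equiv1$, let $h$ be a bounded function that vanishes outside $[0,1]$, and put $\Delta:=\sum_{z\leq d}\norm{T_{p_z}h}$. Then $\norm{h}_{-\nu,2}\leq C\Delta$, and $\norm{T_wh}\leq C\norm{w}_{C^{2d}}\Delta$ for all $w\in C^{2d}$.
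\end{lemma}

\begin{proof}
Let $k':=d-k\in\{k-1,k\}$ and $A:=\Delta+N(-k-1)$. We first show that
\begin{equation}\label{eq.semi}
N(-k)\leq CA .
\end{equation}
By Hermite interpolation, $h$ is a fixed linear function of $(H_{0,j})_{j<k}$ and $(H_{1,j})_{j<k'}$. Comparing indices and using (N1), we get
\begin{equation}\label{eq.high}
\norm{h}_{-2k,v}\leq CA,\qquad \norm{h}_{-k-k',v}\leq C\{A+N_0(-k,v)\}.
\end{equation}
Also, for fixed $w\in\Pp$ and $i<k$, the norm of $T_wh$ at the index $-k+i+1\leq0$ is at most $C\Delta$. By Lemma \ref{l.end}(i), that of $Rw$ is at most $CA$.

For $i<k$, choose $w_i\in\Pp$ with zeros of order exactly $i$ at $0$ and of order at least $k'\geq i$ at $1$. By Lemma \ref{l.end}(ii) and \eqref{eq.delay}, $\norm{B_1w_i}_{-k+i+1,Q(v,0)}\leq CN_1(-k,v-\eta)$. Apply Lemma \ref{l.end}(iii) with $(e,l,t)=(0,k,-k)$, and bound the terms with $j\geq k$ by the first inequality in \eqref{eq.high}. This gives
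\[
N_0(-k,v)\leq C\{A+N_1(-k,v-\eta)\}.
\]
For $i<k'$, choose instead $w_i\in\Pp$ with zeros of order exactly $i$ at $1$ and of order at least $k\geq i+1$ at $0$. Lemma \ref{l.end}(ii), with $t=-k-1$ and $i+1$ in place of $i$, bounds $B_0w_i$ at the index $-k+i+1$ by $CA$. Apply Lemma \ref{l.end}(iii) with $(e,l,t)=(1,k',-k)$, and use the second inequality in \eqref{eq.high}. This gives
\[
N_1(-k,v)\leq C\{A+N_0(-k,v)\}.
\]
Both $N_0(-k,v)$ and $N_1(-k,v)$ vanish for $v\leq0$. Using the last two displays alternately $\lceil2/\eta\rceil$ times proves \eqref{eq.semi}.

We remove the lower-order term by the usual compactness argument (Peetre, 1961). If $N(-k)\leq C\Delta$ failed for every $C$, there would be $\beta_n\in\B$ and $h_n$ with $N(-k)=1$ and $\Delta\to0$. By \eqref{eq.semi}, $N(-k-1)$ stays away from zero. By (N1), along a subsequence, $\beta_n\to\beta\in\B$ in $C^{s-1}$ and $h_n\to h$ in the norm $N(-k-1)$. The limit $h$ is a nonzero distribution supported in $[0,1]$, with $N(-k)\leq1$. For a test function $\psi$,
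\[
\langle T_wh_n,\psi\rangle=\sum_{j<d}\Big\langle h_{n,j},\int_0^1x^jw(x)\psi(Q_n(\cdot,x))\,dx\Big\rangle .
\]
The inner integrals converge in $C^{s-1}$, and $J^{2d+1}h_n$ converges locally uniformly. Passing to the limit gives $T_wh=0$ for all $w\in\Pp$. This contradicts Lemma \ref{l.unique}, so $N(-k)\leq C\Delta$.

Hermite interpolation now gives $\norm{h}_{-2k+1,2}\leq CN(-k)\leq C\Delta$. Given $w\in C^{2d}$, subtract an element of $\Pp$ of size at most $C\norm{w}_{C^{2d}}$, so that the difference has zeros of order at least $k-1$ at both endpoints. Apply parts (i) and (ii) of Lemma \ref{l.end} to the difference, with $t=-k$ and $i=k-1$. Since $T_wh$ is supported in a fixed bounded interval, this proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.smooth}]
Extend $Q$ and $\wt Q$ as above, and let $E:=L-\wt L$. Since $L(Q,x)=u=\wt L(\wt Q,x)$,
\begin{equation}\label{eq.exact}
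E(\cdot,x)=S_x\{m(\wt Q-Q)\},\qquad m:=Q_u\int_0^1\wt L_y\big((1-\lambda)Q+\lambda\wt Q,x\big)\,d\lambda .
\end{equation}
This $m$ meets the requirements above, because $s\geq4d+4$.

\textit{Step 1: equivalent models agree at rank zero.} The lower end of the support of $Y$ is $y_0:=Q(0,0)=\wt Q(0,0)$. Suppose that $h(0)\neq0$. By \eqref{eq.exact}, $E(Q(0,x),x)$ is a positive multiple of the nonzero polynomial $H(0,x)$. So the lowest nonzero homogeneous term $\Pi$ in the Taylor expansion of $E$ at $(y_0,0)$ has some degree $r\leq d-1$. As $\epsilon\downarrow0$,
\[
\epsilon^{-r}E(y_0+\epsilon,\epsilon\xi)\to\Pi(1,\xi)\quad\text{in }C^r[0,M].
\]
The limit is a nonzero polynomial in $\xi$, so one of its derivatives of order at most $r$ is a nonzero constant. By Rolle's theorem, $E(y_0+\epsilon,\cdot)$ has at most $d-1$ zeros in $[0,M\epsilon]$ when $\epsilon$ is small. The function $D:=(\Lambda-\wt\Lambda)(y_0+\epsilon,\cdot)$ has weakly the sign of $E$, equals $E$ near $x=0$, and vanishes for $x\geq M\epsilon$. Thus $D\not\equiv0$, and $D$ does not alternate strictly at $d+1$ points. This contradicts Lemma \ref{l.sign}.

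\textit{Step 2: equivalent models are equal.} By symmetry, assume that $Q(1,0)\leq\wt Q(1,0)$. For $y<Q(1,0)$, both $L$ and $\wt L$ are below one, and by Step 1 they have the same sign. From now on, set $h=0$ outside $[0,1]$. Then \eqref{eq.exact} gives $F^\beta_w-F^{\wt\beta}_w=T_wh$ on $(-\infty,Q(1,0))$. Lemma \ref{l.unique} with $v^*=1$ and continuity yield $\beta=\wt\beta$.

\textit{Step 3: the linearization error.} Now let $\beta,\wt\beta\in\B$ be arbitrary, and write $T^\beta_w$ for the operator with $m\equiv1$. Norms $C^1$ and suprema of $h$ are taken on $[0,1]$. For a test function $\psi$,
\[
\int(\Lambda-\wt\Lambda)(y,x)\psi(y)\,dy=\int_0^1\!\!\int_0^1H\,\psi(Q+\lambda H)\,d\lambda\,du .
\]
Hence $F_w^\beta-F_w^{\wt\beta}=T_w^\beta h+\rho_w$, where $\rho_w:=\int_0^1(T_w^{\beta+\lambda h}-T_w^\beta)h\,d\lambda$. Explicitly,
\[
T^\beta_wh(y)=\int_0^11\{Q(0,x)\leq y\leq Q(1,x)\}\,w(x)\,\frac{H}{Q_u}\big(\Lambda(y,x),x\big)\,dx .
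\]
Because $Q_x\geq1/M$, the indicator selects an interval whose endpoints are Lipschitz in $(y,\beta)$. Because $Q_u\geq1/M$, $\Lambda$ is Lipschitz in $(y,\beta)$ as well. So $T^\beta_wh(y)$ is Lipschitz in $y$ and in $\beta\in\B$, for the $C^1$ norm, with constant $C\norm{w}_\infty\norm{h}_{C^1}$. Thus $\rho_w$ is bounded by $C\norm{w}_\infty\norm{h}_{C^1}^2$ and has Lipschitz constant $C\norm{w}_\infty\norm{h}_{C^1}$. Taking the geometric mean of the two resulting bounds on its increments,
\begin{equation}\label{eq.rem}
\norm{\rho_w}\leq C\norm{w}_\infty\norm{h}_{C^1}^{3/2}.
\end{equation}

\textit{Step 4: stability.} Let $\sigma:=\norm{h}_{-\nu,2}$, which is bounded over $\B\times\B$. On a subinterval of $[0,1]$ of length $\delta$, $J^\nu h$ oscillates by at most $\sigma\omega(\delta)$. It is also within $C\delta^{s+\nu}$ of its Taylor polynomial of degree $s+\nu-1$. Markov's inequality for the derivatives of that polynomial gives
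\begin{equation}\label{eq.interp}
\norm{h^{(j)}}_\infty\leq C\{\delta^{-\nu-j}\omega(\delta)\sigma+\delta^{s-j}\},\qquad j=0,1 .
\end{equation}
Taking $\delta$ proportional to $\sigma^{1/(s+\nu)}$ yields $\norm{h}_{C^1}\leq C\sigma^{(s-1)/(s+\nu)}$. Since $s>2\nu+3$, \eqref{eq.rem} gives $\norm{\rho_w}\leq C\norm{w}_\infty\sigma^{1+\gamma}$ for some $\gamma>0$. With $\D=\D(\beta,\wt\beta)$, Lemma \ref{l.stable} then implies
\[
\sigma\leq C\Delta\leq C\{\D+\sigma^{1+\gamma}\}.
\]
So $\sigma\leq C\D$ whenever $\sigma\leq c$, for a fixed small $c>0$. The pairs with $\sigma\geq c$ form a compact set. On it, the continuous function $\sum_{z\leq d}\norm{F^\beta_{p_z}-F^{\wt\beta}_{p_z}}_\infty$ is positive by Step 2, so $\D$ is bounded away from zero. Hence $\sigma\leq C\D$ for all pairs, and therefore also $\Delta\leq C\D$ and $\norm{\rho_w}\leq C\norm{w}_\infty\D$. Part (a) follows from \eqref{eq.interp} with $j=0$. Part (b) follows from the second claim of Lemma \ref{l.stable}.
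\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.multi}]
Consider two pairs that generate the same data, with slopes in $[1/M,M]^r$. By the rank condition, there are linear combinations of the $p_z$ with $w_0(x)=1+O(|x|)$ and $w_j(x)=x_j+O(|x|^2)$ for $j=1,\dots,r$. Let $\Psi_j(t,b)$ be the same combination of the probabilities $\PP(b'X\leq t|Z=z)$. It vanishes for $t<0$. Put $c_0(b):=1/\prod_lb_l$, $c_j(b):=c_0(b)/b_j$, and $c:=(c_0,\dots,c_r)$. For $0\leq t\leq t_0:=\epsilon/M$,
\[
\Psi_j(t,b)=t^rc_0(b)\int_{\xi\geq0,\ \sum_l\xi_l\leq1}w_j(t\xi_1/b_1,\dots,t\xi_r/b_r)\,d\xi .
\]
The leading term is $c_j(b)t^{r_j}/r_j!$, where $r_0:=r$ and $r_j:=r+1$ for $j\geq1$. So, on $t<t_0$,
\begin{equation}\label{eq.dirac}
\partial_t^{r_j+1}\Psi_j(t,b)=c_j(b)\delta_0(t)+\kappa_j(t,b)1\{t>0\},
\end{equation}
where $\delta_0$ is the Dirac mass, and $\kappa_j$ is bounded and Lipschitz in $b$, uniformly in $t$.

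Since $a$ is strictly increasing, we may regard $b$ as a function of $\alpha=a(u)$, and likewise for $\wt b$. Let $f$ and $\wt f$ be the densities of the laws of $a(U)$ and $\wt a(U)$ with respect to their sum $\mu$. Equality of the data gives
\begin{equation}\label{eq.multi}
\int\{f\,\Psi_j(y-\alpha,b)-\wt f\,\Psi_j(y-\alpha,\wt b)\}\,\mu(d\alpha)=0\quad\text{for all }y\text{ and }j .
\end{equation}
The vector $v=fc(b)$ lies in the convex cone $\{0\leq v_0/M\leq v_j\leq Mv_0\}$. If $v\neq0$, then $b_j=v_0/v_j$ and $f=v_0\prod_lb_l$. Thus $f\kappa_j(t,b)$ is $v_0$ times a bounded Lipschitz function of $(v_1/v_0,\dots,v_r/v_0)$, and so it is Lipschitz in $v$ on the cone.

Define the vector measure $\Gamma:=\{fc(b)-\wt fc(\wt b)\}\mu$, and suppose that $\Gamma\neq0$. The intercepts are bounded below, so $\alpha_0:=\inf\operatorname{supp}\Gamma$ is finite. The integrand in \eqref{eq.multi} vanishes for $\mu$-almost all $\alpha<\alpha_0$. Differentiate \eqref{eq.multi} $r_j+1$ times on $y<\alpha_0+t_0$, using \eqref{eq.dirac}. This shows that $\Gamma$ has a density there, bounded at $y$ by $C|\Gamma|([\alpha_0,y])$. Consequently
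\[
|\Gamma|([\alpha_0,\alpha_0+t])\leq Ct\,|\Gamma|([\alpha_0,\alpha_0+t]),\qquad 0<t<t_0,
\]
which contradicts the choice of $\alpha_0$ when $t$ is small. So $\Gamma=0$. Then $f=\wt f$, which gives $a=\wt a$. Also $b=\wt b$ at almost every rank, and hence at every rank by continuity.
\end{proof}

\section{Proofs of the Results in Section \ref{est}}

\begin{proof}[Proof of Theorem \ref{thm.upper}]
Condition on the instruments. With probability tending to one, every cell has at least $cn$ observations. Write $F_z:=F^\beta_{p_z}$, and let $P_z$ be the distribution function of $p_z$. These distributions have uniformly bounded densities and supports. We first show that, uniformly over $\B$,
\begin{equation}\label{eq.emp}
\norm{\wh F_z-F_z}+\norm{\wh P_z-P_z}=O_p(n^{-1/2}).
\end{equation}
This is a version of the oscillation bounds of Stute (1982), and we give a direct argument.

Consider dyadic blocks of grid cells, with lengths $t=2^j\epsilon_n\leq1$. For these lengths, $nt\geq c\log(\mathrm e/t)$. By Bernstein's inequality, for $A\geq1$, the empirical and true masses of a block differ by more than $A\omega(t)/\sqrt n$ with probability at most $2(t/\mathrm e)^{cA}$. At most $C/t$ blocks of length $t$ meet the support. The sum of these probabilities therefore tends to zero as $A\to\infty$, uniformly in $n$.

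A grid interval of length $t\leq1$ is a disjoint union of blocks, with at most two of each length, and $\sum_{j\geq0}\omega(2^{-j}t)\leq C\omega(t)$. So the bound extends to grid intervals. It passes to the linear interpolant because $t/\omega(t)$ is increasing, and to the supremum norm because the support is bounded. Finally, the error from interpolating the true distribution function is Lipschitz and at most $C\epsilon_n$. Its norm is thus at most $C\epsilon_n/\omega(\epsilon_n)\leq Cn^{-1/2}$. This proves \eqref{eq.emp}.

For $\wt\beta\in\B$, let $\xi(y,u)$ be the length of $\{x\in[0,1]:\wt Q(u,x)\leq y\}$. It is $M$-Lipschitz in $y$, and
\[
F^{\wt\beta}_{\wh p_z}(y)-F^{\wt\beta}_{p_z}(y)=\int_0^1(\wh P_z-P_z)(\xi(y,u))\,du .
\]
This difference has norm at most $C\norm{\wh P_z-P_z}$, uniformly in $\wt\beta$. Comparing the criterion at $\wh\beta$ and at $\beta$, and using \eqref{eq.emp}, we get $\D(\wh\beta,\beta)=O_p(n^{-1/2})$. Both claims now follow from Theorem \ref{thm.smooth}, with $\delta=(\log n/n)^{1/(2s+2\nu-1)}$ in part (a).
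\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
We perturb $Q(u,x)=u+x$ in a direction modeled on Rodrigues' formula. Fix $\zeta_0\in C_c^\infty(-1,1)$ with $\zeta_0^{(\nu)}(0)=1$. For small $a,\delta>0$, let
\[
\zeta(u):=a\delta^{s+\nu}\zeta_0\big((u-\tau)/\delta\big),\qquad \pi(x):=x^{d-k}(1-x)^{k-1},
\]
\[
H(u,x):=(\partial_x-\partial_u)^{k-1}\big[\pi(x)\zeta^{(k)}(u)\big].
\]
Then $H$ is a polynomial in $x$ of degree at most $d-1$. Its coefficients satisfy $\norm{h^{(j)}}_\infty\leq Ca\delta^{s-j}$ for $j\leq s$, and $h_{d-1}=\zeta^{(\nu)}$. So $\wt Q:=Q+H$ has coefficients in $\B$ when $a$ is small, and $h_{d-1}(\tau)=a\delta^s$.

Given $X=x$, both models have support $[x,1+x]$. On it, their densities are $1$ and $1/\{1+H_u(\wt u,x)\}$, where $\wt u+x+H(\wt u,x)=y$. The difference is $-H_u(y-x,x)+O(a^2\delta^{2s-2})$. The densities of $Y$ given $Z=z$ therefore satisfy
\[
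\wt f_z(y)-f_z(y)=-\int_0^1p_z(x)\frac{d^{k-1}}{dx^{k-1}}\big[\pi(x)\zeta^{(k+1)}(y-x)\big]\,dx+O(a^2\delta^{2s-2}).
\]
Integrate by parts $k-1$ times, moving derivatives onto $p_z$. Then integrate by parts $k$ more times, moving derivatives from $\zeta^{(k+1)}$ onto $\pi p_z^{(k-1)}$. This uses $\nu\leq d$ derivatives of $p_z$. Since $\pi$ has zeros of order at least $k-1$ at both endpoints, boundary terms appear only at the last step. Hence
\[
|\wt f_z(y)-f_z(y)|\leq C\big\{|\zeta'(y)|+|\zeta'(y-1)|+\norm{\zeta'}_{L^1}+a^2\delta^{2s-2}\big\}.
\]
The left side vanishes outside $[\tau-\delta,1+\tau+\delta]$. On that interval, $f_z(y)\geq c\min\{y,2-y\}$ is bounded away from zero. So the chi-square divergence, and with it the Kullback--Leibler divergence, is at most $Ca^2\delta^{2s+2\nu-1}$ per study observation, uniformly in $z$. The law of the auxiliary sample is the same under both models.

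For the second claim, take $\delta=n^{-1/(2s+2\nu-1)}$. The total divergence is bounded, so the two-point bound applies (Tsybakov, 2009, Theorem 2.2). For the first, take $\delta=(\log n/n)^{1/(2s+2\nu-1)}$, and use on the order of $1/\delta$ centers in $[1/4,3/4]$, spaced $2\delta$ apart. These models are at distance at least $a\delta^s=ar_n$ from each other and from the base model. Each has total divergence at most $Ca^2\log n$ from the base model. For small $a$, this is less than one tenth of the logarithm of their number, so the many-hypotheses bound applies (Tsybakov, 2009, Theorem 2.5).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.uqe}]
For $\beta\in\B$, $f_Y$ is continuous and positive in the interior of its support. So $\wh q_\tau-q_\tau=O_p(n^{-1/2})$. Since $F_w^\beta$ is Lipschitz, Theorem \ref{thm.upper} gives
\begin{equation}\label{eq.plug}
F_w^{\wh\beta}(\wh q_\tau)-F_w^\beta(q_\tau)=O_p(n^{-1/2})\quad\text{for each }w\in C^{2d}.
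\end{equation}
Taking $w=g$ settles $\wh\theta_p$.

For $\wh\theta_q$, note that $\Lambda^{\wt\beta}_x(y,\cdot)$ is bounded and has bounded total variation, uniformly in $y$ and $\wt\beta\in\B$. Any function $\psi$ of bounded variation on $[0,1]$ satisfies
\[
\int_0^1|\psi(\wh F_X^{-1}(t))-\psi(F_X^{-1}(t))|\,dt\leq\mathrm{TV}(\psi)\,\norm{\wh F_X-F_X}_\infty ,
\]
and $\norm{\wh F_X-F_X}_\infty=O_p(n^{-1/2})$. So replacing $\wh F_X$ by $F_X$ changes $\wh\theta_q$ by $O_p(n^{-1/2})$. The function $v(x):=G^{-1}(F_X(x))-x$ vanishes at $0$ and $1$. After the replacement, integration by parts therefore turns $\wh\theta_q$ into $F_w^{\wh\beta}(\wh q_\tau)$, with $w:=-(vf_X)'\in C^{2d}$. Likewise $\theta_q=F^\beta_w(q_\tau)$, and \eqref{eq.plug} applies.

Under Assumption \ref{a.uqe}, $\wh f_Y'(q_\tau)=O_p(1)$ and $\sup_{|y-q_\tau|\leq b_n}|\wh f_Y''(y)|=O_p(b_n^{-2})$. Hence
\[
\wh f_Y(\wh q_\tau)-\wh f_Y(q_\tau)=O_p(n^{-1/2}+n^{-1}b_n^{-2})=o_p\big((nb_n)^{-1/2}\big).
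\]
The bias of $\wh f_Y(q_\tau)$ is $O(b_n^2)=o((nb_n)^{-1/2})$. By Lindeberg's theorem, $\sqrt{n_Yb_n}\{\wh f_Y(q_\tau)-f_Y(q_\tau)\}$ converges in distribution to $N(0,f_Y(q_\tau)\int K_y^2)$. The error in $\wh\theta_j$ is negligible at this scale, and the delta method gives the stated limit. The variance estimator is consistent by the continuous mapping theorem.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Angrist, J. D., and Krueger, A. B. (1992), ``The Effect of Age at School Entry on Educational Attainment: An Application of Instrumental Variables with Moments from Two Samples,'' \textit{Journal of the American Statistical Association}, 87.
\item Arellano, M., and Meghir, C. (1992), ``Female Labour Supply and On-the-Job Search: An Empirical Model Estimated Using Complementary Data Sets,'' \textit{Review of Economic Studies}, 59.
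\item Balabdaoui, F., Doss, C. R., and Durot, C. (2021), ``Unlinked Monotone Regression,'' \textit{Journal of Machine Learning Research}, 22.
\item Carpentier, A., and Schl\"uter, T. (2016), ``Learning Relationships between Data Obtained Independently,'' arXiv:1601.00504.
\item Chernozhukov, V., Fern\'andez-Val, I., and Melly, B. (2013), ``Inference on Counterfactual Distributions,'' \textit{Econometrica}, 81.
\item Cross, P. J., and Manski, C. F. (2002), ``Regressions, Short and Long,'' \textit{Econometrica}, 70.
\item D'Haultf{\oe}uille, X., and F\'evrier, P. (2015), ``Identification of Nonseparable Triangular Models with Discrete Instruments,'' \textit{Econometrica}, 83.
\item D'Haultf{\oe}uille, X., Gaillac, C., and Maurel, A. (2025), ``Partially Linear Models under Data Combination,'' \textit{Review of Economic Studies}, 92.
\item Douglis, A., and Nirenberg, L. (1955), ``Interior Estimates for Elliptic Systems of Partial Differential Equations,'' \textit{Communications on Pure and Applied Mathematics}, 8.
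\item Fan, Y., Sherman, R., and Shum, M. (2014), ``Identifying Treatment Effects under Data Combination,'' \textit{Econometrica}, 82.
\item Firpo, S., Fortin, N. M., and Lemieux, T. (2009), ``Unconditional Quantile Regressions,'' \textit{Econometrica}, 77.
\item Grawe, N. D. (2004), ``Intergenerational Mobility for Whom?'' in \textit{Generational Income Mobility in North America and Europe}, ed.\ M. Corak, Cambridge University Press.
\item Hausman, J., Liu, H., Luo, Y., and Palmer, C. (2021), ``Errors in the Dependent Variable of Quantile Regression Models,'' \textit{Econometrica}, 89.
\item Inoue, A., Li, T., and Xu, Q. (2021), ``Two Sample Unconditional Quantile Effect,'' arXiv:2105.09445.
\item Inoue, A., and Solon, G. (2010), ``Two-Sample Instrumental Variables Estimators,'' \textit{Review of Economics and Statistics}, 92.
\item Karlin, S., and Studden, W. J. (1966), \textit{Tchebycheff Systems}, Interscience.
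\item Kasenally, F., Guan, R., and Windmeijer, F. (2026), ``Two-Sample IV: Efficient Estimation, Overidentification Testing, Weak-Instrument Tests and Inference,'' arXiv:2606.20240.
\item Klevmarken, N. A. (1982), ``Missing Variables and Two-Stage Least-Squares Estimation from More than One Data Set,'' IUI Working Paper.
\item Koenker, R., and Bassett, G. (1978), ``Regression Quantiles,'' \textit{Econometrica}, 46.
\item Peetre, J. (1961), ``Another Approach to Elliptic Boundary Problems,'' \textit{Communications on Pure and Applied Mathematics}, 14.
\item Ridder, G., and Moffitt, R. (2007), ``The Econometrics of Data Combination,'' \textit{Handbook of Econometrics}, 6B.
\item Rigollet, P., and Weed, J. (2019), ``Uncoupled Isotonic Regression via Minimum Wasserstein Deconvolution,'' \textit{Information and Inference}, 8.
\item Rothe, C. (2012), ``Partial Distributional Policy Effects,'' \textit{Econometrica}, 80.
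\item Speissegger, P. (1999), ``The Pfaffian Closure of an O-minimal Structure,'' \textit{Journal f\"ur die reine und angewandte Mathematik}, 508.
\item Stute, W. (1982), ``The Oscillation Behavior of Empirical Processes,'' \textit{Annals of Probability}, 10.
\item Torgovitsky, A. (2015), ``Identification of Nonseparable Models Using Instruments with Small Support,'' \textit{Econometrica}, 83.
\item Tsybakov, A. B. (2009), \textit{Introduction to Nonparametric Estimation}, Springer.
\item van den Dries, L. (1998), \textit{Tame Topology and O-minimal Structures}, Cambridge University Press.
\end{list}}

\end{document}
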